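# A short proof of joint asymptotic normality for Hellinger GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saraceno, Vidyashankar and Agostinelli state a joint central limit theorem for the generator and discriminator parameters of a generative adversarial network trained with a Hellinger-type loss. We give a short, self-contained proof. One integral estimate shows that the sample loss is nearly quadratic, and its values at three points then locate the estimator. The proof needs no sample Hessian, estimating equation, entropy bound or preliminary rate of convergence, and the discriminator may approach 0 and 1. The printed statement requires a correction: the solution must be interior, and its Hessian must be allowed to be indefinite. We show by example that the statement fails without this correction.

**Keywords:** Asymptotic normality, Generative adversarial networks, Hellinger distance, Minimax estimation.

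## 1 Introduction

A generative adversarial network (GAN) is fitted by minimizing a loss over a generator parameter $\theta$ after maximizing it over a discriminator parameter $\alpha$ (Goodfellow et al., 2014). Saraceno, Vidyashankar and Agostinelli (2025), hereafter SVA, introduced a loss built from the Hellinger distance. Their main result, Theorem 3.3, says that the fitted pair is asymptotically normal with a sandwich covariance matrix.

Several related limit theorems are known. For the logarithmic loss, Biau et al. (2020, Theorem 4.3) prove asymptotic normality of the generator parameter when the discriminators stay away from 0 and 1. Kaji et al. (2023) allow nonparametric discriminators. Meitz and Shapiro (2025) treat general minimax problems by sensitivity analysis, assuming that the second derivatives of the loss have an integrable envelope. SVA expand the estimating equations and pass to the limit in the fourteen terms of the sample Hessian. Their supplement adds a second route, through the envelope and implicit function theorems, which also relies on that limit.

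Two difficulties arise. First, SVA assume that the population Hessian is positive definite. This cannot hold at an interior maximum in $\alpha$, and at a boundary maximum their conclusion can fail (Example 4.1). We therefore assume an interior solution, as their proof tacitly does, and weaken positive definiteness to invertibility. Second, their smoothness assumptions do not control the second derivatives of the square roots in the loss, and the sample Hessian can diverge (Example 4.3). We keep those assumptions and avoid the sample Hessian.

Our argument rests on the following observation. The minimax value of the sample loss is at least its value at any point with the same $\theta$, and at most its value at the best response to any other $\theta$. If the loss is nearly quadratic, one comparison of each kind gives the rate and the limit law of both parameters at once.

The ingredients are known. Comparison with an approximating quadratic is classical for minimization (Pollard, 1985; Sherman, 1993; van der Vaart, 1998, Theorem 5.23), and Parente and Smith (2011) use it for the saddle points of generalized empirical likelihood. Those arguments first establish a rate, and they rely on stochastic equicontinuity, which is usually checked by entropy bounds. We use Morrey's inequality instead, borrowing the practice in quasi-likelihood analysis of bounding random fields by Sobolev embedding (Yoshida, 2021, Remark 2.2). The square roots are handled by the inequality of Glaeser (1963). Both inequalities are proved below. The only probabilistic limit theorems that the proof quotes are the strong law and the central limit theorem for bounded i.i.d. vectors.

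Section 2 fixes notation and Section 3 contains the proof. Section 4 gives the examples, and Section 5 concludes.

## 2 Hellinger-type Loss

Let $X,X_1,X_2,\dots$ be i.i.d. with law $\mu_*$ on $\mathbb R^d$, and let $Z$ be an independent latent variable. Write $\mu_n$ for the empirical measure, $\mu g=\int g\,d\mu$, and $\mathbb G_n=\sqrt n(\mu_n-\mu_*)$. The parameter is
$$w=(\theta,\alpha)\in\Theta\times\Lambda\subset\mathbb R^p\times\mathbb R^q,\qquad r=p+q.$$

The generators $G_\theta$ take values in $\mathbb R^d$. Since SVA differentiate the discriminators in $x$, we read them as maps $D_\alpha:\mathbb R^d\to[0,1]$, as neural networks are. Put $D_{\alpha,\theta}=D_\alpha\circ G_\theta$ and
$$
\ell_w(x,z)=\Big(\sqrt{D_\alpha(x)}-\sqrt{1-D_{\alpha,\theta}(z)}\Big)^2\in[0,1],\qquad m_w(x)=\mathbb E\,\ell_w(x,Z).
$$
Expanding the square shows that the objectives $\mathrm{HD}^2$ and $\mathrm{HD}^2_n$ of SVA are
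$$H(w)=\mu_*m_w,\qquad H_n(w)=\mu_n m_w .$$

**Definition 2.1.** For a function $K$ on $\Theta\times\Lambda$, a *best response* to $\theta$ is a maximizer of $K(\theta,\cdot)$. A *solution* is a pair $(\theta,\alpha)$ in which $\theta$ minimizes $\max_\Lambda K(\theta,\cdot)$ and $\alpha$ is a best response to $\theta$.

Solutions and best responses for $H_n$ need not be unique, and any measurable choice is allowed. The letter $C$ denotes finite constants that do not depend on $n$, $x$, $z$ or the parameter.

## 3 Asymptotic Properties

### 3.1 Existence and Consistency

We start with two assumptions.

- $(H_0)$ The sets $\Theta$ and $\Lambda$ are compact, and the maps $(\alpha,x)\mapsto D_\alpha(x)$ and $\theta\mapsto G_\theta(z)$ are continuous.
- $(H_U)$ The function $H$ has only one solution, $w_*=(\theta_*,\alpha_*)$.

The first is part of SVA's conditions $(H_D)$ and $(H_G)$. The second appears in the statement of their Theorem 3.3. They derive it from identifiability, but Example 4.1 shows that it must be assumed.

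**Theorem 3.1.** *Under $(H_0)$, both $H$ and $H_n$ have solutions. If $(H_U)$ also holds, then almost surely:*

1. *solutions $w_n=(\theta_n,\alpha_n)$ for $H_n$ converge to $w_*$;*
2. *whenever $\theta_n'\to\theta_*$, best responses to $\theta'_n$, for $H_n$ or for $H$, converge to $\alpha_*$.*

*Proof.* By dominated convergence $m_w(x)$ is continuous in $w$, so solutions exist by compactness. The modulus $\omega_\delta(x)=\sup_{|w-w'|\le\delta}|m_w(x)-m_{w'}(x)|$ is at most 1 and tends to 0 with $\delta$. The strong law, applied to $\omega_\delta$ and to $m_w$ for $w$ in a finite $\delta$-net, gives
$$\limsup_n\ \sup_w|H_n(w)-H(w)|\le2\mu_*\omega_\delta\quad\text{a.s.}$$
Hence $H_n\to H$ uniformly, almost surely. The inequalities that define a solution or a best response then pass to the limit along every convergent subsequence, and $(H_U)$ identifies the limit. ∎

### 3.2 Joint Asymptotic Normality

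Throughout this subsection we assume $(H_0)$, $(H_U)$ and the following.

- $(H_1)$ The map $(\alpha,x)\mapsto D_\alpha(x)$ is $C^2$, and its first and second derivatives are bounded.
- $(H_2)$ Each map $\theta\mapsto G_\theta(z)$ is $C^2$, and its first derivative is bounded uniformly in $(\theta,z)$.
- $(H_3')$ The point $w_*$ is interior, $H$ is twice differentiable there, and both $J=\nabla^2H(w_*)$ and its block $J_{\alpha\alpha}$ are invertible.

The first two are SVA's assumptions, without their bound on $G_\theta$ itself. Their $(H_3)$ requires $J$ to be positive definite, which implies both invertibility conditions. Thus $(H_3')$ adds only interiority, which they use when they set the gradient to zero. It is essentially Assumption S4.2 of their supplement.

Let $\Delta(x)=\mathbb E\,\nabla\ell_{w_*}(x,Z)$, where $\nabla$ acts on $w$, and let $S=\operatorname{Var}\Delta(X)$. Explicitly, at $w=w_*$,
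$$
\Delta(x)=\nabla D_\alpha(x)-\mathbb E\nabla D_{\alpha,\theta}(Z)
-\frac{\nabla D_\alpha(x)}{\sqrt{D_\alpha(x)}}\,\mathbb E\sqrt{1-D_{\alpha,\theta}(Z)}
+\sqrt{D_\alpha(x)}\;\mathbb E\frac{\nabla D_{\alpha,\theta}(Z)}{\sqrt{1-D_{\alpha,\theta}(Z)}} .
$$
Apart from the constant second term, this is SVA's vector $(\Delta_1,\Delta_2)$, so $S$ is their matrix. Their formula presupposes that the two denominators are almost surely nonzero, and we take this for granted here. The Appendix removes even this proviso.

We call a bounded Borel map $V$ a *gradient* of a function $R$ on a ball if, for all $a,b$ in the ball,
$$R(b)-R(a)=\int_0^1V\big(a+\lambda(b-a)\big)^\top(b-a)\,d\lambda. \tag{1}$$
Fix $\rho>0$ such that the closed ball of radius $2\rho$ about $w_*$ lies in the interior of $\Theta\times\Lambda$.

**Lemma 3.1.** *On $|w-w_*|\le\rho$, the map $w\mapsto m_w(x)$ has a gradient $\psi_w(x)$ with $|\psi_w(x)|\le C$. Moreover, $\psi_w(X)\to\Delta(X)$ almost surely as $w\to w_*$.*

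*Proof.* The function $F(\alpha,y)=D_\alpha(x)(1-D_\alpha(y))$ takes values in $[0,1]$, and its Hessian is bounded uniformly in $x$. For $|\alpha-\alpha_*|\le\rho$, take a step of length $\rho\sqrt F$ from $(\alpha,y)$ in the direction $-\nabla F$. Taylor's formula gives
$$0\le F-\rho\sqrt F\,|\nabla F|+CF. \tag{2}$$
Since $\nabla F=0$ wherever $F=0$, we obtain Glaeser's inequality $|\nabla F|\le C\sqrt F$.

By $(H_2)$, the function $f_w=F(\alpha,G_\theta(z))$ also satisfies $|\nabla f_w|\le C\sqrt{f_w}$. Apply (1) to $\sqrt{f_w+\varepsilon}$ and let $\varepsilon\downarrow0$. By bounded convergence, $\nabla f_w/(2\sqrt{f_w})$ is a gradient of $\sqrt{f_w}$, with $0/0=0$. Therefore
$$\ell_w=D_\alpha(x)+1-D_{\alpha,\theta}(z)-2\sqrt{f_w} \tag{3}$$
has a gradient bounded by $C$. This gradient is continuous at $w_*$ whenever $f_{w_*}>0$, which holds for almost every $(x,z)$. Average it over $Z$, using Fubini's theorem and dominated convergence. ∎

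The next lemma is Morrey's inequality (see Evans, 2010, Section 5.6.2).

**Lemma 3.2.** *If $V$ is a gradient of $R$ on the ball $\{s\in\mathbb R^r:|s|\le|t|\}$, then*
$$|R(t)-R(0)|\le C|t|^{1/2}\Big(\int_{|s|\le|t|}|V(s)|^{2r}ds\Big)^{1/(2r)},$$
*where $C$ depends only on $r$.*

*Proof.* Let $U$ be uniform on the ball and let $a\in\{0,t\}$. For $0<\lambda\le 1$, the density of $a+\lambda(U-a)$ is at most $\lambda^{-r}$ times that of $U$. Hence $\mathbb E|V(a+\lambda(U-a))|\le\lambda^{-1/2}\|V(U)\|_{2r}$, and (1) gives $\mathbb E|R(U)-R(a)|\le4|t|\,\|V(U)\|_{2r}$. Add the bounds for the two values of $a$, and note that the volume of the ball is proportional to $|t|^r$. ∎

We now describe the two losses near $w_*$. Set
$$A=J_{\theta\theta}-J_{\theta\alpha}J_{\alpha\alpha}^{-1}J_{\alpha\theta},\qquad B=-J_{\alpha\alpha},\qquad T(u,v)=(u,\;v-J_{\alpha\alpha}^{-1}J_{\alpha\theta}u).$$
The linear map $T$ is invertible, and completing the square gives
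$$T(u,v)^\top J\,T(u,v)=u^\top Au-v^\top Bv. \tag{4}$$
In particular, $A$ and $B$ are invertible.

**Proposition 3.1.** *We have $\nabla H(w_*)=0$, and $A$ and $B$ are positive definite.*

*Proof.* Since $\alpha_*$ is an interior maximizer, $\nabla_\alpha H(w_*)=0$ and $B$ is positive semidefinite, hence definite. For small $u$, choose $v$ so that the second component of $w_*+T(u,v)$ is a best response to $\theta_*+u$. By Theorem 3.1, $v\to0$ as $u\to0$. Put $b=\nabla_\theta H(w_*)$. The minimality of $\theta_*$ gives
$$
\begin{aligned}
0\le H(w_*+T(u,v))-H(w_*)&=b^\top u+\tfrac12u^\top Au-\tfrac12v^\top Bv+o(|u|^2+|v|^2)\\
&\le b^\top u+\tfrac12u^\top Au+o(|u|^2).
\end{aligned}
$$
So $b=0$, and $A$ is positive semidefinite, hence definite. ∎

**Proposition 3.2.** *Let $\xi_n=\mathbb G_n\Delta$. For any random vectors $t_n$ with $t_n/\sqrt n\to0$ almost surely,*
$$n\big\{H_n(w_*+t_n/\sqrt n)-H_n(w_*)\big\}=\xi_n^\top t_n+\tfrac12t_n^\top Jt_n+o_P(1)(1+|t_n|^2).$$

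*Proof.* By Taylor's formula, $H$ contributes $\frac12t_n^\top Jt_n+o(|t_n|^2)$ to the left side. The difference $H_n-H$ contributes $\xi_n^\top t_n+R_n(t_n)$, where
$$R_n(t)=\sqrt n\,\mathbb G_n(m_{w_*+t/\sqrt n}-m_{w_*})-\xi_n^\top t .$$
By Lemma 3.1, $R_n$ has the gradient $V_n(s)=\mathbb G_n(\psi_{w_*+s/\sqrt n}-\Delta)$ on $|s|\le\rho\sqrt n$. Set $V_n=0$ elsewhere.

Every bounded $g$ satisfies $\mathbb E|\mathbb G_ng|^{2r}\le C\,\mathbb E|g(X)|^{2r}$. To see this, reduce to scalar centered $g$ and expand the power of the sum. A product has mean zero if some index occurs in it exactly once. At most $Cn^r$ products remain, and by Hölder's inequality each has mean at most $\mathbb E|g(X)|^{2r}$.

By Lemma 3.1, it follows that $\mathbb E|V_n(s)|^{2r}$ is bounded in $(n,s)$ and tends to 0 for each $s$. Define $W_n\ge0$ by
$$W_n^{2r}=\int_{\mathbb R^r}\frac{|V_n(s)|^{2r}}{(1+|s|)^{2r}}\,ds .$$
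The weight is integrable, so $\mathbb EW_n^{2r}\to0$ by dominated convergence. Finally, Lemma 3.2 gives, for all $|t|\le\rho\sqrt n$ simultaneously,
$$|R_n(t)|\le C|t|^{1/2}(1+|t|)\,W_n\le C(1+|t|^2)\,W_n .\qquad ∎$$

**Theorem 3.2 (Joint asymptotic normality).** *Assume $(H_0)$, $(H_U)$, $(H_1)$, $(H_2)$ and $(H_3')$. Then any solutions $w_n=(\theta_n,\alpha_n)$ for $H_n$ satisfy*
$$\sqrt n\,(w_n-w_*)=-J^{-1}\xi_n+o_P(1)\ \xrightarrow{\ d\ }\ N\big(0,\;J^{-1}S(J^{-1})^\top\big).$$

*Proof.* Let $\tau_n=-J^{-1}\xi_n$ and $\bar w_n=(\bar\theta_n,\bar\alpha_n)=w_*+\tau_n/\sqrt n$. Since $\Delta$ is bounded, $\tau_n$ has the stated normal limit and $\bar w_n\to w_*$ almost surely. Use the coordinates
$$[u,v]=\bar w_n+T(u,v)/\sqrt n ,$$
in which the generator parameter depends on $u$ alone. Write $w_n=[u_n,v_n]$. We must show that $(u_n,v_n)=o_P(1)$.

Let $[0,v_n']$ be the pair formed by $\bar\theta_n$ and a best response to it for $H_n$. By Theorem 3.1, the points $[u_n,v_n]$ and $[0,v_n']$ tend to $w_*$ almost surely. So does $[u_n,0]$, because $u_n/\sqrt n=\theta_n-\bar\theta_n\to0$. For large $n$, all three points lie in $\Theta\times\Lambda$, and Definition 2.1 gives
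$$H_n[u_n,0]\ \le\ H_n[u_n,v_n]\ \le\ H_n[0,v_n'] . \tag{5}$$

Put $s_n=|u_n|^2+|v_n|^2+|v_n'|^2$, and apply Proposition 3.2 with $t_n=\tau_n+T(u,v)$. Using (4), $J\tau_n=-\xi_n$ and $\tau_n=O_P(1)$, we find at each of the three points
$$2n\{H_n[u,v]-H_n(w_*)\}=-\tau_n^\top J\tau_n+u^\top Au-v^\top Bv+o_P(1)(1+s_n).$$
Compare the first term of (5) with each of the other two, and add the resulting inequalities:
$$u_n^\top Au_n+v_n^\top Bv_n+v_n'^\top Bv_n'\le o_P(1)(1+s_n).$$
By Proposition 3.1, the left side is at least a fixed positive multiple of $s_n$. Hence $s_n=o_P(1)$. ∎

**Remark 3.1.** SVA's approximated objective corresponds to replacing (3) by $\ell_w=2\sqrt{f_w}-2$. The same proof applies, with $(H_U)$, $(H_3')$, $J$ and $\Delta$ referring to that objective.

## 4 Examples

These examples explain the assumptions and play no part in the proof. All dimensions equal one.

Let $Y$ and $Z$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Take $X=10+Y$ and $G_\theta(z)=\theta+z$, with $z$ clipped to that interval. For a function $a_\alpha$ specified below, set
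$$\sqrt{1-D_\alpha(y)}=\tfrac12+\tfrac{y}{10}\quad(|y|\le3),\qquad \sqrt{D_\alpha(10+y)}=\tfrac12+\tfrac{a_\alpha(y)}{10}\quad(|y|\le2).$$
Join these pieces of $D_\alpha$ to the constant $\frac12$ by smooth cutoffs in $x$. In each example, SVA's conditions $(H_D)$, $(H_G)$, $(H_1)$ and $(H_2)$ hold, including identifiability, and
$$100\,m_w(10+y)=(a_\alpha(y)-\theta)^2+1 .$$

**Example 4.1 (The printed statement needs correction).** Take $a_\alpha(y)=\alpha y$ and $\Theta=[-1,1]$, so that $100H=\theta^2+\alpha^2+1$.

If $\Lambda=[-1,1]$, both $(0,1)$ and $(0,-1)$ are solutions. Thus identifiability does not imply $(H_U)$.

If $\Lambda=[0,1]$, the only solution is $(0,1)$, and $J=I/50$ is positive definite. Every hypothesis of SVA's Theorem 3.3 holds. Here $\Delta(X)=(-Y,Y^2)/50$, so that theorem predicts the limit $N(0,4/5)$ for $\sqrt n(\alpha_n-1)$. This is impossible, because $\alpha_n\le1$.

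**Example 4.2 (The corrected assumptions can be met).** Take $a_\alpha(y)=\alpha+(1-\alpha^2)y$ and $\Theta=\Lambda=[-\frac13,\frac13]$. Then
$$100H=2+\theta^2-2\theta\alpha-\alpha^2+\alpha^4 .$$
We have $\partial_\theta^2H>0>\partial_\alpha^2H$ throughout the square. The critical point $(0,0)$ is therefore the only solution, and $(H_3')$ holds. Here $\Delta(X)=(-Y,Y)/50$ and $-J^{-1}\Delta(X)=(Y,0)$, so the limiting covariance is $\operatorname{diag}(1,0)$. In particular, $S$ can be singular, contrary to SVA's Proposition 3.1.

**Example 4.3 (The sample Hessian can diverge).** Modify Example 4.2 as follows. With probability $1-\delta$, draw $X$ as before. For $k\ge1$ and $j=0,1,2,3$, draw it with probability $\delta2^{-k}/4$ uniformly from $I_{kj}=[20+8k+2j,\,21+8k+2j]$. On that interval set
$$\sqrt{D_\alpha}=4^{-k}\big(2+\cos(4^k\alpha+j\pi/2)\big).$$
The first two derivatives of $D_\alpha$ are bounded uniformly in $k$, so $(H_1)$ holds if we use translates of a single cutoff.

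The averages of $D_\alpha$ and $\sqrt{D_\alpha}$ over $j$ do not depend on $\alpha$. The new $H$ is thus $1-\delta$ times the old one, plus $\delta$ times a fixed quadratic in $\theta$. For small $\delta>0$, the interior nondegenerate critical point and the signs of the second derivatives persist. So Theorem 3.2 applies.

However, on $I_{kj}$,
$$\partial_\alpha^2m_w=(1+\theta/5)\,4^k\cos(4^k\alpha+j\pi/2)+O(1),$$
and hence $\mathbb E|\partial^2_\alpha m_w(X)|=\infty$ for every $w$. By the Borel–Cantelli lemma, $\limsup_n|\partial_\alpha^2H_n(w_*)|=\infty$ almost surely. Arguments that apply a law of large numbers to the sample Hessian do not cover this model.

## 5 Conclusion

Once its Hessian condition is corrected, SVA's central limit theorem holds under their smoothness assumptions and with their covariance matrix. The proof differentiates the sample loss only once, and it uses the minimax property of the estimator only for consistency and for the two inequalities in (5). Beyond boundedness and continuity, the Hellinger structure enters only through Lemma 3.1. The argument therefore covers any bounded continuous adversarial loss for which that lemma holds.

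## Appendix: Vanishing Denominators

Suppose that the event $N=\{f_{w_*}(X,Z)=0\}$ has positive probability, so that SVA's formula for $S$ is undefined. We show that Theorem 3.2 still holds if $\Delta$ is computed from (3) with $0/0=0$. Positivity was used only for the continuity claim in Lemma 3.1. It suffices to show that $\nabla f_w/\sqrt{f_w}\to0$ as $w\to w_*$, almost surely on $N$.

By (3) and dominated convergence, $H(w)+2\,\mathbb E[\sqrt{f_w};N]$ is differentiable at $w_*$. So is $H$, and hence so is $\mathbb E[\sqrt{f_w};N]$. This last function is nonnegative and vanishes at $w_*$, so it is $o(|w-w_*|)$. On $N$, for each fixed $h$,
$$\lambda^{-1}\sqrt{f_{w_*+\lambda h}}\to\big(\tfrac12h^\top\nabla^2f_{w_*}h\big)^{1/2}\qquad(\lambda\downarrow0).$$
Fatou's lemma, applied for rational $h$, gives $\nabla^2f_{w_*}=0$ almost surely on $N$.

Fix such a point $(x,z)$ and $\varepsilon>0$. Near $w_*$ we have $\|\nabla^2f_w\|\le\varepsilon^2$. Repeat the argument for (2) with $f_w$ in place of $F$ and with step length $\sqrt{f_w}/\varepsilon$, which tends to 0 as $w\to w_*$. It gives $|\nabla f_w|\le\frac32\varepsilon\sqrt{f_w}$ for all $w$ close enough to $w_*$, as required. This last step is also due to Glaeser (1963).
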